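# Sharp integral bounds for the minimal variable *K*-convexification

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $F\colon\mathbb{R}^n\to\mathbb{R}^m$, $m\ge2$, be twice continuously differentiable, and let one linear scalarization $f$ of $F$ have a positive definite Hessian everywhere. We compare the aperture of the minimal variable $K$-convexification of $F$, a global quantity, with the aperture of the cone generated by the Hessian of $F$ at a single point. For every $p>n$, the first is bounded by a multiple of the second in $L^p$ of the Monge–Ampère measure of $f$. No growth or doubling condition is needed. Examples show that the bound fails for $p\le n$, determine its best constant up to an absolute factor, and exclude every positive continuous density $\rho(D^2f)$ that is not comparable to $\det D^2f$. We also obtain a sharp integrability condition under which $F$ is $K$-convex for some variable ordering.

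**KEYWORDS** Variable ordering structure; $K$-convexity; minimal variable $K$-convexification; Monge–Ampère measure; maximal inequality; Morse inequality

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C29; 26B25; 42B25; 58E05

## 1. Introduction

Let $C\subset\mathbb{R}^n$ be convex, and let $K$ assign a closed convex cone $K(y)\subset\mathbb{R}^m$ to each $y\in C$. A mapping $F\colon C\to\mathbb{R}^m$ is $K$-convex if

$$\lambda F(x)+(1-\lambda)F(z)-F(\lambda x+(1-\lambda)z)\in K(\lambda x+(1-\lambda)z) \tag{1}$$

for all $x,z\in C$ and $\lambda\in[0,1]$. When the cones are proper, they form a variable ordering, and (1) is the convexity hypothesis used in the corresponding vector optimization problem [1,2].

For differentiable $F$, put

$$\widehat F(x,y)=F(x)-F(y)-DF(y)(x-y).$$

Bouza Allende, Hernández Escobar and Rückmann [3] introduced the *minimal variable $K$-convexification* $K_F$. Its value $K_F(y)$ is the closed convex cone generated by the vectors $\widehat F(x,y)$, $x\in C$. Suppose that $F$ is of class $C^2$ and that $f=\langle w,F\rangle$ has a positive definite Hessian for some unit vector $w$. They proved that, for compact $C$, one proper circular cone with axis $w$ contains all the cones $K_F(y)$ [3, Theorem 4.1]. They also observed that finding an individual $K_F(y)$ is a global optimization problem. Constructions with Bishop–Phelps and simplicial cones are given in [4], and smallest constant cones are studied in [5].

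A common cone has to accommodate the worst point of $C$, and on $\mathbb{R}^n$ it need not exist. We ask how far the size of $K_F(y)$ at *most* points is controlled by the *average* behaviour of the Hessian. Define the aperture of a cone as the tangent of the half-angle of the narrowest circular cone with axis $w$ that contains it. Let $\Theta(y)$ be the aperture of $K_F(y)$, and let $\theta(y)$ be that of the cone generated by the vectors $D^2F(y)[v,v]$. Taylor's formula gives $\sup\Theta=\sup\theta$, a quantitative form of the theorem just quoted.

Our first aim is to extend this to finite exponents. For $C=\mathbb{R}^n$ and $d\mu=\det D^2f\,dy$, we prove under the above assumptions on $F$ that

$$\|\Theta\|_{L^p(\mu)}\le 60\Big(\frac{p}{p-n}\Big)^{1/p}\|\theta\|_{L^p(\mu)},\qquad n<p<\infty, \tag{2}$$

together with a weak-type estimate for $p=n$. In particular, $\theta\in L^n(\mu)$ implies that $F$ is $K$-convex for some variable ordering.

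Our second aim is to show that these results cannot be improved. For every $n\ge1$ and $m\ge2$, we establish the following.

- No inequality of the form (2) holds for $p\le n$, and the number $60$ cannot be lowered below $1/9$ for any $p>n$.
- Among the positive continuous densities $\rho(D^2f)$, only those comparable to the determinant admit such an inequality with a finite exponent.
- If $t^n$ is replaced in the condition $\int\theta^n\,d\mu<\infty$ by any nondecreasing $\Phi(t)\ge0$ with $\liminf_{t\to\infty}\Phi(t)/t^n=0$, then $K_F(y)$ can fail to be pointed at every $y$.

Several special cases have a long history. For $m=2$, the identity $\sup\Theta=\sup\theta$ is the descent lemma for relatively smooth functions [6,7]. For $n=1$, an estimate of the form (2) follows from the one-dimensional maximal theorem (see [8]). For $f=\|x\|^2/2$ and $m=2$, $\Theta$ is the opening of touching paraboloids used in elliptic regularity theory (see, e.g. [9–11]). For this particular $f$, Sobolev's inequality and the Hardy–Littlewood theorem give an $L^p$ bound for all $p>\max\{1,n/2\}$ (cf. [12]).

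For more general $f$, the sets $\{\Theta\le t\}$ appear in the work of Gutiérrez and Nguyen [13] on the linearized Monge–Ampère equation. Their estimates involve a trace of the Hessian, whereas ours involve the whole Hessian. However, they assume that $\det D^2f$ lies between two positive constants, and the underlying covering theory [14] requires a doubling condition. To our knowledge, no estimate such as (2) was known for arbitrary $f$ when $n\ge2$.

We replace covering arguments by a count of critical points. Integrating a Morse inequality over linear perturbations is an idea of Chern and Lashof [15], and our use of the area formula is that of the Alexandrov–Bakelman–Pucci method. The lack of compactness is handled by Struwe's monotonicity trick [16,17]. The passage from scalar to vector mappings uses Gaussian averaging in the manner of Marcinkiewicz and Zygmund [18].

Section 2 fixes the setting and collects auxiliary facts. Section 3 proves an integrated Morse inequality, from which Section 4 derives the upper bounds. Section 5 contains the lower bounds and examples, and Section 6 mentions two open questions.

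## 2. Notations and preliminary results

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $B(x,r)$ for a closed ball, and $\omega$ for the volume of the unit ball of $\mathbb{R}^n$. Further, $r_+=\max\{r,0\}$, and $H\succ0$ means that $H$ is positive definite. A cone is *proper* if it is closed, convex and pointed and has interior points.

From now on, $C\subset\mathbb{R}^n$ is closed and convex with $\operatorname{int}C\ne\emptyset$, $m\ge2$, and $w\in\mathbb{R}^m$ is a fixed unit vector. For $t>0$, consider the proper cone

$$\mathcal K_t=\{z\in\mathbb{R}^m:\ \|z-\langle w,z\rangle w\|\le t\langle w,z\rangle\}.$$

**Definition 2.1:** A mapping $F$ into $\mathbb{R}^m$ is *admissible on $C$* if it is of class $C^2$ on a neighbourhood of $C$ and $f=\langle w,F\rangle$ satisfies $D^2f\succ0$ on $C$. In this case, let $\mu$ be the measure $\det D^2f(y)\,dy$ on $C$, put $G=F-fw$, and define

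$$\Theta(y)=\sup_{x\in C\setminus\{y\}}\frac{\|\widehat G(x,y)\|}{\widehat f(x,y)},\qquad \theta(y)=\max_{v\ne0}\frac{\|D^2G(y)[v,v]\|}{D^2f(y)[v,v]}.$$

When $G$ is replaced by a real-valued function $g$, we write $\Theta_g$ and $\theta_g$.

Thus $K_F(y)\subset\mathcal K_t$ if and only if $\Theta(y)\le t$. The function $\theta$ is continuous, and $\Theta\colon C\to[0,\infty]$ is lower semicontinuous. The formula

$$\widehat F(x,y)=\int_0^1(1-r)\,D^2F(y+r(x-y))[x-y,x-y]\,dr \tag{3}$$

shows that $\theta\le\Theta$ on $\operatorname{int}C$ and that $\Theta\le\sup_C\theta$. Together with the convexity of $f$, it also shows that for each compact $Y\subset C$ there is $\varepsilon>0$ with

$$\widehat f(x,y)\ge\varepsilon\|x-y\|\qquad\text{for } y\in Y,\ x\in C,\ \|x-y\|\ge1. \tag{4}$$

We will use two standard results.

**Lemma 2.1:**

(i) *Let $T$ be a $C^1$ mapping from an open subset of $\mathbb{R}^n$ into $\mathbb{R}^n$, and let $E$ be a Borel subset of its domain. Then*

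$$\int_E|\det DT|\,dy=\int_{\mathbb{R}^n}\#\{y\in E:T(y)=q\}\,dq.$$

*In particular, almost every $q$ is a regular value of $T$.*

(ii) *Let $z$ be a nondegenerate critical point of a $C^2$ function $U$, and let $D^2U(z)$ have $j$ negative eigenvalues. Then a homeomorphism from an open ball centred at $0$ onto a neighbourhood of $z$, sending $0$ to $z$, transforms $U$ into $U(z)+\|\eta^+\|^2-\|\eta^-\|^2$, where $(\eta^+,\eta^-)\in\mathbb{R}^{n-j}\times\mathbb{R}^j$.*

**Proof:** These are the area formula [19, Chapter 3] and the Morse lemma for $C^2$ functions [20, Chapter 8]. ■

The next lemma connects $\Theta$ with the existence of a variable ordering.

**Lemma 2.2:** *Let $F$ be admissible on $C$.*

(i) *If $F$ is $K$-convex, then $K_F(y)\subset K(y)$ for all $y\in\operatorname{int}C$.*

(ii) *If $\Theta(y^0)<\infty$ for one $y^0\in C$, then there is a continuous $\tau\colon C\to(0,\infty)$ such that $F$ is $K$-convex for $K(y)=\mathcal K_{\tau(y)}$.*

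**Proof:** For $y=\lambda x+(1-\lambda)z$, the vector in (1) equals

$$\lambda\widehat F(x,y)+(1-\lambda)\widehat F(z,y). \tag{5}$$

(i) Fix $x\in C$ and $y\in\operatorname{int}C$. For small $\lambda>0$, the point $z=y-\frac{\lambda}{1-\lambda}(x-y)$ lies in $C$, and $\widehat F(z,y)=o(\lambda)$. Dividing (5) by $\lambda$ and letting $\lambda\to0$ gives $\widehat F(x,y)\in K(y)$.

(ii) Let $Y\subset C$ be compact and $y\in Y$. For $0<\|x-y\|\le1$, formula (3) bounds $\|\widehat G(x,y)\|/\widehat f(x,y)$ by a constant depending only on $F$ and $Y$.

The difference $\widehat F(x,y)-\widehat F(x,y^0)$ is affine in $x$, with coefficients bounded for $y\in Y$. By (4), there is $L$ such that its norm is at most $L\widehat f(x,y)$ whenever $\|x-y\|\ge1$. For these $x$,

$$\|\widehat G(x,y)\|\le\Theta(y^0)\widehat f(x,y^0)+L\widehat f(x,y)\le\big[(1+L)\Theta(y^0)+L\big]\widehat f(x,y).$$

Hence $\Theta$ is bounded on bounded subsets of $C$, so it has a positive continuous majorant $\tau$. Both terms in (5) then belong to $\mathcal K_{\tau(y)}$. ■

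By a *saddle* we mean a nondegenerate critical point in $\operatorname{int}C$ at which the Hessian has exactly one negative eigenvalue. For $n=1$, this is a nondegenerate local maximizer.

**Lemma 2.3:** *Let $U$ be of class $C^2$ near $C$. Assume that its critical points in $\operatorname{int}C$ are nondegenerate and that $D^2U\succ0$ on $\operatorname{bd}C$. Then each $z\in C$ has a relatively open neighbourhood $V\subset C$ such that $V^-=\{x\in V:U(x)<U(z)\}$ has the following properties.*

(i) *$V^-$ is empty or dense in $\{x\in V:U(x)\le U(z)\}$.*

(ii) *$V^-$ has two components if $z$ is a saddle, and at most one otherwise.*

**Proof:** If $z\in\operatorname{bd}C$, intersect $C$ with a small open ball on which $U$ is convex. Both assertions then follow from convexity. Near a noncritical interior point, $U$ can be taken as one of the coordinates.

At a critical interior point, Lemma 2.1(ii) identifies $V^-$ with the part of a ball where $\|\eta^+\|<\|\eta^-\|$. This set is empty for $j=0$. For $j\ge1$, it satisfies (i) and deformation retracts onto a punctured ball of $\mathbb{R}^j$, which gives (ii). ■

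## 3. An integrated Morse inequality

The standing assumptions of this section are as follows.

- $f$ and $g$ are real-valued and of class $C^2$ near $C$, and $D^2f\succ0$ on $C$.
- $t_0=\sup_{\operatorname{bd}C}\theta_g$ is finite, where $t_0=0$ if $C=\mathbb{R}^n$.
- $u_t=tf-g$ for $t>t_0$. Thus $D^2u_t\succ0$ on $\operatorname{bd}C$.

We compare the two open sets

$$\begin{aligned}P_t&=\{y\in\operatorname{int}C:\ D^2u_t(y)\succ0\text{ and }\widehat u_t(x,y)<0\text{ for some }x\in C\},\\ Q_t&=\{y\in\operatorname{int}C:\ D^2u_t(y)\text{ is nonsingular with exactly one negative eigenvalue}\}.\end{aligned}$$

At a point of $P_t$, the tangent plane supports $u_t$ locally but not globally.

Adding an affine function to $f$ changes neither these sets nor the Hessians. By (4), we may therefore assume in this section that $f\ge0$ on $C$ and that its sublevel sets in $C$ are compact.

Fix a countable dense set $A\subset C$. For $q\in\mathbb{R}^n$ and $a,b\in A$, define

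$$U_{t,q}=u_t-\langle q,\cdot\rangle,\qquad c_{a,b}(t,q)=\inf_\gamma\max_{x\in\gamma}U_{t,q}(x),$$

where $\gamma$ ranges over the continuous paths in $C$ from $a$ to $b$.

The function $U_{t,q}$ may be unbounded below, and it need not satisfy a Palais–Smale condition. The second requirement in the next definition, modelled on [16,17], serves as a substitute.

**Definition 3.1:** A pair $(t,q)$ with $t>t_0$ is *regular* if $q$ is a regular value of $\nabla u_t$ on $\operatorname{int}C$ and

$$\sup_{\nu\in\mathbb N}\ \nu\,\big[c_{a,b}(t+1/\nu,q)-c_{a,b}(t,q)\big]<\infty\qquad\text{for all }a,b\in A. \tag{6}$$

**Lemma 3.1:** *Almost every pair in $(t_0,\infty)\times\mathbb{R}^n$ is regular.*

**Proof:** The pairs violating the first requirement form a $\sigma$-compact set. For each fixed $t$, its section is a null set by Lemma 2.1(i).

Each $c_{a,b}$ is finite and, as an infimum of continuous functions, Borel measurable. It is nondecreasing in $t$ because $f\ge0$. For fixed $q$, it therefore has a finite derivative at almost every $t$, and at such a $t$ the supremum in (6) is finite. Since $A$ is countable, Fubini's theorem completes the proof. ■

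In the next two lemmas, we fix a regular pair and abbreviate $U=U_{t,q}$ and $c_{a,b}=c_{a,b}(t,q)$. Lemma 2.3 applies to $U$. All sublevel sets are taken in $C$.

For $s\in\mathbb{R}$, define a graph $\Gamma_s$. Its vertices are the components of $\{U<s\}$, which are relatively open in $C$ and path connected. Each saddle $z$ with $U(z)=s$ contributes one edge, joining the vertices that contain the two components of $V^-$. Loops and multiple edges are allowed.

**Lemma 3.2:** *Let $a,b\in A\cap\{U<s\}$ and $c_{a,b}\le s$. Then the vertices containing $a$ and $b$ belong to the same connected component of $\Gamma_s$.*

**Proof:** Let $W$ be the union of all vertices connected in $\Gamma_s$ to the vertex containing $a$, and put $Y=\operatorname{cl}W$. Then $Y\subset\{U\le s\}$ and $Y\cap\{U<s\}=W$.

Let $z\in Y$ with $U(z)=s$, and take $V$ from Lemma 2.3. The set $V^-$ meets $W$. It is either connected, or it has two components whose vertices are joined by an edge. Hence $V^-\subset W$, and Lemma 2.3(i) gives $V\cap\{U\le s\}\subset Y$. Thus $Y$ is relatively open in $\{U\le s\}$, and $Y'=\{U\le s\}\setminus Y$ is closed.

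Suppose that $b\notin W$, so that $b\in Y'$. The closed set

$$Z=\{x\in C:\ \operatorname{dist}(x,Y)=\operatorname{dist}(x,Y')\}$$

meets every path in $C$ from $a$ to $b$. It is disjoint from $Y\cup Y'$, so $U>s$ on $Z$.

By (6), there are a number $L$ and paths $\gamma_\nu$ from $a$ to $b$ along which $U+f/\nu\le s+L/\nu$. For $z^\nu\in\gamma_\nu\cap Z$, we obtain

$$s<U(z^\nu)\le s+\frac{L-f(z^\nu)}{\nu}.$$

Therefore $0\le f(z^\nu)<L$, and the sequence has a cluster point $z\in Z$. The same inequalities give $U(z)=s$, a contradiction. ■

**Lemma 3.3:** *If $U$ has $k\ge1$ distinct local minimizers in $\operatorname{int}C$ that are not global minimizers on $C$, then it has at least $k$ saddles.*

**Proof:** Denote these minimizers by $y^1,\dots,y^k$, and choose $a^0\in A$ with $U(a^0)<\min_iU(y^i)$. By nondegeneracy, there are disjoint closed balls $B_i\subset\operatorname{int}C$ centred at $y^i$ such that $U>U(y^i)$ on $B_i\setminus\{y^i\}$. None of them contains $a^0$.

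For $i\ge1$, choose $a^i\in A\cap\operatorname{int}B_i$ with $U(a^i)<\min_{\operatorname{bd}B_i}U$. Put $c_{ij}=c_{a^i,a^j}$. A path leaving $B_i$ crosses its boundary, so

$$c_{ij}>\max\{U(a^i),U(a^j)\}\qquad\text{for distinct } i,j\in\{0,\dots,k\}. \tag{7}$$

For $s\in\mathbb{R}$, consider two relations on $\{0,\dots,k\}$:

$$\text{“}i=j\text{ or }c_{ij}<s\text{”}\qquad\text{and}\qquad\text{“}i=j\text{ or }c_{ij}\le s\text{”}.$$

Concatenation of paths shows that both are equivalence relations. Let $N^-(s)$ and $N^+(s)$ be their numbers of classes. As $s$ increases, these numbers decrease from $k+1$ to $1$. Summing over the finitely many distinct values $s$ taken by the $c_{ij}$, $i\neq j$, gives

$$\sum_s\big[N^-(s)-N^+(s)\big]=k. \tag{8}$$

Fix $s$. By (7), an index with $U(a^i)\ge s$ forms a class by itself for both relations. For the other indices, the first relation says exactly that $a^i$ and $a^j$ lie in the same vertex of $\Gamma_s$.

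By Lemma 3.2, a class of the second relation consisting of $r\ge 2$ classes of the first yields $r$ distinct vertices in one component of $\Gamma_s$. A connected graph with at least $r$ vertices has at least $r-1$ edges. Applying this to each component shows that $\Gamma_s$ has at least $N^-(s)-N^+(s)$ edges. Its edges are distinct saddles at level $s$, so (8) proves the lemma. ■

Integration over $q$ now gives the result of this section.

**Theorem 3.1:** *For almost every $t>t_0$,*

$$\int_{P_t}\det D^2u_t\,dy\le\int_{Q_t}|\det D^2u_t|\,dy.$$

**Proof:** By Lemma 3.1, for almost every $t>t_0$ the pair $(t,q)$ is regular for almost every $q$. Consider such a pair.

If $\nabla u_t(y)=q$, then $U_{t,q}(x)-U_{t,q}(y)=\widehat u_t(x,y)$. Hence the solutions of $\nabla u_t=q$ in $P_t$ are local minimizers of $U_{t,q}$ that are not global. The solutions in $Q_t$ are its saddles. Lemma 3.3, applied to every finite set of these minimizers, yields

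$$\#\{y\in P_t:\nabla u_t(y)=q\}\le\#\{y\in Q_t:\nabla u_t(y)=q\}.$$

Now integrate over $q$ and use Lemma 2.1(i). ■

## 4. Integral bounds for the aperture

We begin with the scalar estimate, which is the case $F=(f,g)$, $w=(1,0)$.

**Theorem 4.1:** *Under the standing assumptions of Section 3, for every $t>t_0$,*

$$\mu\{\Theta_g>t\}\le\mu\{\theta_g>t/3\}+\Big(\frac3t\Big)^n\int_{\{\theta_g>t\}}\theta_g^n\,d\mu. \tag{9}$$

**Proof:** Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $(D^2f)^{-1/2}D^2g\,(D^2f)^{-1/2}$. Then

$$\theta_g=\max_i|\lambda_i|,\qquad \det D^2u_t=\det D^2f\,\prod_{i=1}^n(t-\lambda_i).$$

Let $E$ be the set of $y\in\operatorname{int}C$ such that $\theta_g(y)\le t/3$ and $\widehat g(x,y)>t\widehat f(x,y)$ for some $x\in C$. We have $E\subset P_t$, and the product is at least $(2t/3)^n$ on $E$.

On $Q_t$, one eigenvalue exceeds $t$. There, $\theta_g>t$, and the modulus of the product is at most $\theta_g(2\theta_g)^{n-1}$. For almost every $t>t_0$, Theorem 3.1 therefore gives

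$$\mu(E)\le\frac12\Big(\frac3t\Big)^n\int_{\{\theta_g>t\}}\theta_g^n\,d\mu.$$

Adding the same estimate for $-g$ and using $\mu(\operatorname{bd}C)=0$, we obtain (9) for almost every $t>t_0$.

For an arbitrary $t>t_0$, take $t_j\downarrow t$ at which (9) holds. The left-hand sides increase to $\mu\{\Theta_g>t\}$, and the right-hand sides are at most the right-hand side at $t$. ■

By Chebyshev's inequality, (9) implies

$$\mu\{\Theta_g>t\}\le2\Big(\frac3t\Big)^n\int_{\{\theta_g>t/3\}}\theta_g^n\,d\mu,\qquad t>t_0. \tag{10}$$

The constants in the following vector version do not depend on $m$.

**Theorem 4.2:** *Let $F$ be admissible on $C$, and assume that $C=\mathbb{R}^n$ or that $\theta=0$ on $\operatorname{bd}C$. Then (2) holds for all $p\in(n,\infty)$, and*

$$\mu\{y\in C:\ K_F(y)\not\subset\mathcal K_t\}\le\Big(\frac{600}{t}\Big)^n\int_C\theta^n\,d\mu\qquad\text{for all }t>0. \tag{11}$$

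**Proof:** For a scalar $g$ with $t_0=0$, multiply (9) by $pt^{p-1}$ and integrate over $t>0$. This gives

$$\int\Theta_g^p\,d\mu\le\Big(3^p+\frac{3^np}{p-n}\Big)\int\theta_g^p\,d\mu\le\frac{2\cdot3^p\,p}{p-n}\int\theta_g^p\,d\mu. \tag{12}$$

Now let $\xi$ be a standard Gaussian vector in $\mathbb{R}^m$, and take $g=\langle\xi,G\rangle$. Since $\theta_g\le\|\xi\|\theta$, we have $t_0=0$ for every $\xi$. Both $\Theta_g(y)$ and $\theta_g(y)$ are lower semicontinuous in $(\xi,y)$, so Tonelli's theorem applies below.

Put $e_p=\mathbb E|\xi_1|^p$. Since $\langle\xi,z\rangle$ has the same distribution as $\|z\|\xi_1$,

$$\mathbb E\,\Theta_g(y)^p\ge\sup_{x\ne y}\frac{\mathbb E|\langle\xi,\widehat G(x,y)\rangle|^p}{\widehat f(x,y)^p}=e_p\Theta(y)^p. \tag{13}$$

To estimate $\theta_g(y)$, choose coordinates in which $D^2f(y)=I$. By volume comparison, the unit sphere has a $1/2$-net $\mathcal N$ of at most $5^n$ unit vectors. Let $H$ be a symmetric matrix, and let $v^0$ be a unit eigenvector for an eigenvalue of largest modulus. Some $v\in\mathcal N$ satisfies $\langle v,v^0\rangle\ge7/8$, and hence

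$$|v^THv|\ge\big(2(7/8)^2-1\big)\|H\|\ge\|H\|/2.$$

For $p\ge n$, it follows that

$$\mathbb E\,\theta_g(y)^p\le2^p\sum_{v\in\mathcal N}\mathbb E\,|\langle\xi,D^2G(y)[v,v]\rangle|^p\le10^pe_p\theta(y)^p. \tag{14}$$

Take expectations in (12) and insert (13) and (14). Since $2\cdot30^p\le60^p$, we obtain (2).

For (11), suppose that $\Theta(y)>t$. Then $\Theta_g(y)>\sqrt n\,t$ with probability at least

$$\mathbb P\{|\xi_1|\ge\sqrt n\}\ge\sqrt{2/\pi}\,\exp\big(-(\sqrt n+1)^2/2\big)\ge\sqrt{2/\pi}\,\exp(-2n)\ge10^{-n}.$$

Moreover, $e_n^2\le e_{2n}=1\cdot3\cdots(2n-1)\le n^n$. By (10) and (14),

$$10^{-n}\mu\{\Theta>t\}\le\mathbb E\,\mu\{\Theta_g>\sqrt n\,t\}\le2\Big(\frac{30}{t}\Big)^n\int\theta^n\,d\mu.$$

This implies (11). ■

The next criterion involves only the Hessian of $F$. Its hypotheses hold for every admissible mapping when $C$ is compact, which is the situation considered in [3].

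**Corollary 4.1:** *Let $F$ be admissible on $C$. Assume that $\theta$ is bounded on $\operatorname{bd}C$ and that*

$$\int_{\{\theta>T\}}\theta^n\,d\mu<\infty$$

*for some $T\ge0$. Then $F$ is $K$-convex for a proper cone-valued mapping $K(y)=\mathcal K_{\tau(y)}$ with $\tau$ continuous.*

**Proof:** The components of $G$ satisfy $\theta_{G_i}\le\theta$ and $\Theta\le\sqrt m\max_i\Theta_{G_i}$. For large $t$, (10) yields

$$\mu\{\Theta>\sqrt m\,t\}\le2m\Big(\frac3t\Big)^n\int_{\{\theta>T\}}\theta^n\,d\mu.$$

Thus $\mu\{\Theta=\infty\}=0$. Since $\mu(C)>0$, Lemma 2.2(ii) applies. ■

## 5. Lower bounds and examples

All our examples have the form $F=(f,g)$ with $w=(1,0)$. Appending zero components and rotating the target gives examples for any $m\ge2$ and any $w$.

We use the $C^2$ function $\psi(x)=(1-\|x\|^2)_+^3$. For $r=\|x\|\le1$, the radial and tangential eigenvalues of its Hessian are $6(1-r^2)(5r^2-1)$ and $-6(1-r^2)^2$. Hence $\|D^2\psi\|\le6$.

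The first construction concerns the exponent and the constant.

**Proposition 5.1:**

(i) *There is an admissible mapping on $\mathbb{R}^n$ for which $\theta$ has compact support but $\int\Theta^p\,d\mu=\infty$ for all $p\in(0,n]$.*

(ii) *Let $n<p<\infty$. If $\|\Theta\|_{L^p(\mu)}\le M\|\theta\|_{L^p(\mu)}$ for all admissible mappings on $\mathbb{R}^n$, then*

$$M\ge\frac19\Big(\frac p{p-n}\Big)^{1/p}.$$

**Proof:** For $\kappa>0$, let

$$\varphi(r)=r\exp\big(\kappa(r-1)_+^{n+1}\big),\qquad f(x)=\int_0^{\|x\|}\varphi(r)\,dr,\qquad g=\psi.$$

On the unit ball, $f=\|x\|^2/2$. Elsewhere, the radial and tangential eigenvalues $\varphi'(r)$ and $\varphi(r)/r$ of $D^2f$ are positive. Thus $F$ is admissible, $\mu(B(0,r))=\omega\varphi(r)^n$, and $\int\theta^p\,d\mu\le6^p\omega$.

For $r=\|y\|\ge1$, we have $\widehat g(0,y)=1$ and $\widehat f(0,y)=r\varphi(r)-f(y)\le r\varphi(r)$. Consequently,

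$$\int\Theta^p\,d\mu\ge n\omega\int_1^\infty r^{-p}\varphi(r)^{n-p-1}\varphi'(r)\,dr. \tag{15}$$

For $p\le n$, the integrand is at least $r^{-n}\varphi'/\varphi\ge\kappa(1-1/r)^n$. This proves (i).

For $p>n$ and $R>1$, the right-hand side of (15) is at least

$$n\omega R^{-p}\,\frac{1-\varphi(R)^{n-p}}{p-n}.$$

Letting first $\kappa\to\infty$ and then $R\downarrow1$ gives $M^p\ge6^{-p}n/(p-n)$. Since $p\le(3/2)^p$, assertion (ii) follows. ■

Next, we show that the choice of measure is forced.

**Proposition 5.2:** *Let $\rho$ be a positive continuous function on the positive definite $n\times n$ matrices, and let $0<p<\infty$. Assume that, for some finite $M$,*

$$\int_{\mathbb{R}^n}\Theta^p\rho(D^2f)\,dy\le M\int_{\mathbb{R}^n}\theta^p\rho(D^2f)\,dy \tag{16}$$

*for all admissible mappings on $\mathbb{R}^n$. Then $\rho/\det$ lies between two positive constants.*

**Proof:** We claim that

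$$\frac{\rho(H)}{\det H}\le3\cdot2^n\,32^pM\,\frac{\rho(H')}{\det H'} \tag{17}$$

whenever $H,H'\succ0$ and $H'-H$ has rank at most one. This suffices. Indeed, any two positive definite matrices can be diagonalized by a common congruence, and one then passes between them in $n$ such steps.

The apertures are invariant under linear changes of the variable. After transforming $\rho$ accordingly, which preserves $M$, we may assume that $H=I$ and $H'=\operatorname{diag}(s,1,\dots,1)$, where $s=\det H'/\det H$.

Put $\ell=1/s$, $d=1+\ell$ and $J=[0,\ell]+\{0,d,2d\}$. Let $h$ be the symmetric tent function supported on $[0,\ell]$ with height $2s$, so that $\int h=1$. Define $\beta\in C^2(\mathbb{R})$ by $\beta=0$ on $(-\infty,0]$ and

$$\beta''(r)=h(r)-2h(r-d)+h(r-2d).$$

Then $\beta(r)=r-\ell/2$ on $[\ell,d]$, and $\beta=0$ on $[2d+\ell,\infty)$. Also, $|\beta''|\le4s\,\mathbf 1_J$.

Choose $\alpha\in C^2(\mathbb{R})$ such that $\alpha''$ takes values between $1$ and $s$, equals $s$ on $J$, and equals $1$ outside a small neighbourhood of $J$. If this neighbourhood is small enough, then $\int_{-1}^d\alpha''\le4$, and $\alpha''=1$ on an interval $J'\subset[\ell,d]$ of length $1/2$.

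Write $x=(x_1,x')$. Take a smooth $\chi\colon\mathbb{R}^{n-1}\to[0,1]$ that equals $1$ for $\|x'\|\le1$ and $0$ for $\|x'\|\ge2$. For large $R$, set

$$f(x)=\alpha(x_1)+\tfrac12\|x'\|^2,\qquad g(x)=\beta(x_1)\chi(x'/R).$$

For $n=1$, omit $x'$ and $\chi$.

The function $\theta$ vanishes outside $[0,2d+\ell]\times\{\|x'\|\le2R\}$. On this set, $\theta\le4\cdot\mathbf 1_J(x_1)+O(1/R)$ uniformly. If $y_1\in J'$, $\|y'\|<R$ and $x=(-1,y')$, then

$$\widehat g(x,y)=1+\frac\ell2,\qquad \widehat f(x,y)=\int_{-1}^{y_1}(r+1)\alpha''(r)\,dr\le4(2+\ell).$$

Hence $\Theta(y)\ge1/8$ at these points.

Divide (16) by the volume of the ball of radius $R$ in $\mathbb{R}^{n-1}$, and let $R\to\infty$. Since $\rho(D^2f)$ is bounded independently of $R$, we obtain

$$\frac12\,8^{-p}\rho(H)\le M\,2^{n-1}4^p\,\frac3s\,\rho(H').$$

This is (17). ■

Together, the upper and lower bounds give a characterization.

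**Theorem 5.1:** *Let $n\ge1$, $m\ge2$ and $0<p<\infty$, and let $\rho$ be a positive continuous function on the positive definite $n\times n$ matrices. There is a finite $M$ such that (16) holds for all admissible $F\colon\mathbb{R}^n\to\mathbb{R}^m$ if and only if $p>n$ and $\rho/\det$ lies between two positive constants. For $\rho=\det$ and $p>n$, the least such $M$ satisfies*

$$\frac19\Big(\frac p{p-n}\Big)^{1/p}\le M^{1/p}\le60\Big(\frac p{p-n}\Big)^{1/p}.$$

**Proof:** Sufficiency and the upper bound follow from Theorem 4.2. Conversely, Proposition 5.2 shows that $\rho$ is comparable to the determinant, and Proposition 5.1(i) then excludes $p\le n$. The lower bound is Proposition 5.1(ii). ■

Below the exponent $n$, even the existence of a variable ordering can fail.

**Theorem 5.2:** *Let $n\ge1$ and $m\ge2$, and let $\Phi\colon[0,\infty)\to[0,\infty)$ be nondecreasing. The following statements are equivalent.*

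(i) *Every admissible $F\colon\mathbb{R}^n\to\mathbb{R}^m$ with $\int\Phi(\theta)\,d\mu<\infty$ is $K$-convex for some proper cone-valued mapping $K$.*

(ii) $\liminf_{t\to\infty}\Phi(t)/t^n>0$.

*If (ii) fails, there is a counterexample to (i) for which $\mu$ is finite and every $K_F(y)$ contains a line.*

**Proof:** Corollary 4.1 shows that (ii) implies (i).

Suppose that (ii) fails. For $k\ge1$, choose $t_k\ge2^kk^2$ with $\Phi(t_k)\le2^{-k}(t_k/k^2)^n$, and put $\varepsilon_k=6k^2/t_k$. Since $\sum\varepsilon_k<\infty$, there is $\alpha\in C^2(\mathbb{R})$ such that $\alpha''$ is positive, integrable, and equal to $\varepsilon_k$ on $[3k-1,3k+1]$. With $x^k=(3k,\dots,3k)$, define

$$f(x)=\sum_{i=1}^n\alpha(x_i),\qquad g(x)=\sum_{k=1}^\infty(-1)^kk^2\psi(x-x^k). \tag{18}$$

Then $F$ is admissible, $f$ is Lipschitz continuous, and $\mu(\mathbb{R}^n)=(\int\alpha'')^n<\infty$.

On $B(x^k,1)$, we have $D^2f=\varepsilon_kI$ and $\theta\le t_k$. Outside these disjoint balls, $\theta=0$. Therefore

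$$\int\Phi(\theta)\,d\mu\le\Phi(0)\mu(\mathbb{R}^n)+\omega\sum_k\Phi(t_k)\varepsilon_k^n\le\Phi(0)\mu(\mathbb{R}^n)+6^n\omega.$$

On the other hand, for every fixed $y$,

$$k^{-2}\widehat F(x^k,y)=(0,(-1)^k)+O(1/k).$$

Thus $K_F(y)$ contains both $(0,1)$ and $(0,-1)$. By Lemma 2.2(i), statement (i) fails. ■

**Example 5.1:** The ordering in Corollary 4.1 cannot in general be taken constant. In (18), replace $k^2$ by $k^{-2}$ and take $\varepsilon_k=2^{-k}$. Then

$$\int\theta^n\,d\mu\le\omega\sum_k(6k^{-2})^n<\infty,$$

so $F$ is $K$-convex for a variable ordering. However, by (3), the cone $K_F(x^k)$ contains

$$\frac{\partial^2F}{\partial x_1^2}(x^k)=\big(2^{-k},-6(-1)^kk^{-2}\big).$$

Hence every closed cone containing all the cones $K_F(y)$ contains $(0,\pm1)$ and is not pointed.

Our last construction concerns the boundary hypotheses of Section 4.

**Proposition 5.3:** *Let $n\ge2$, let $C$ be compact, and let $0<\varepsilon<1$. There is an admissible mapping on $C$ such that*

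$$\theta\le1\text{ on }C,\qquad \mu\{\theta>0\}\le\varepsilon\mu(C),\qquad \Theta\ge1-\varepsilon\text{ on }\operatorname{int}C.$$

**Proof:** After an affine change of variables, $x_1$ ranges over $[0,1]$ on $C$. Put $\delta=\varepsilon/6$. Choose $\beta\in C^2(\mathbb{R})$ with $0\le\beta''\le1-\delta$, such that $\beta''=1-\delta$ on $[0,1-2\delta]$ and $\beta''=0$ on $[1-\delta,1]$. For $\kappa,\eta>0$, let

$$f(x)=\tfrac12x_1^2+\tfrac12\eta e^{\kappa x_1}\|x'\|^2,\qquad g(x)=\beta(x_1).$$

The Schur complement of the $x'$-block of $D^2f$ is $\sigma=1-\frac12\eta\kappa^2e^{\kappa x_1}\|x'\|^2$. Wherever $\sigma>0$, we have

$$D^2f\succ0,\qquad \det D^2f=\sigma\,(\eta e^{\kappa x_1})^{n-1},\qquad \theta=\beta''(x_1)/\sigma.$$

Choose $\kappa$ so large that $\{x_1\le1-\delta\}$ carries at most a fraction $\delta$ of the measure $e^{(n-1)\kappa x_1}dx$ on $C$. Then choose $\eta$ so small that $\sigma\ge1-\delta$ on $C$ and $\widehat f\le1/(2-2\delta)$ on $C\times C$. This gives $\theta\le1$ and $\mu\{\theta>0\}\le\frac\delta{1-\delta}\mu(C)$.

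Let $y\in\operatorname{int}C$. If $y_1\le1-2\delta$, then $\Theta(y)\ge\theta(y)\ge1-\delta$. Otherwise, take $x\in C$ with $x_1=0$. Then

$$\widehat g(x,y)=\int_0^{y_1}r\beta''(r)\,dr\ge\tfrac12(1-\delta)(1-2\delta)^2,$$

and so $\Theta(y)\ge(1-\delta)^2(1-2\delta)^2\ge1-\varepsilon$. ■

**Remark 5.1:** Letting $\varepsilon\to0$ shows that, on a compact $C$ of dimension at least two, no $L^p(\mu)$ estimate with $p<\infty$ holds uniformly for all admissible mappings. It also shows that the condition $t>t_0$ in Theorem 4.1 cannot be relaxed to $t>\lambda t_0$ for any fixed $\lambda\in(0,1)$.

## 6. Final remarks

For admissible mappings on $\mathbb{R}^n$, the aperture of $K_F$ behaves like a maximal function of the aperture of the Hessian. The common-cone theorem of [3] corresponds to the exponent $p=\infty$. Theorem 5.1 identifies the finite exponents and the positive continuous Hessian-dependent densities for which a bound persists uniformly in $F$. Theorem 5.2 shows that the same critical exponent $n$ governs the existence of a variable ordering.

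The constants $60$ and $600$ have not been optimized, and two questions remain open. First, the independence of $m$ in Theorem 4.2 comes from the Euclidean norm in the target. For another norm, John's ellipsoid gives the estimates with an additional factor $\sqrt m$, and we do not know whether any dependence on $m$ is necessary. Second, we do not know whether measures depending on $f$ in a nonlocal way can lower the critical exponent.
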